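\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{assum}[theorem]{Assumption}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ntr}{\overline{\tr}\,}
\newcommand{\eps}{\varepsilon}
\newcommand{\ALG}{\mathsf{ALG}}

\title{Elementary Symmetric Polynomial Design on Gaussian Pools:\\ A Parisi Formula and a Threshold for Stable Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
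We determine the optimal value of experimental design on high-dimensional Gaussian data, for the family of elementary symmetric polynomial criteria that runs from A- to D-optimality. The task is to choose $k$ of $n$ independent Gaussian vectors in $\R^m$. We assume $m/k\to\gamma\in(0,1)$, $k/n\to\kappa<1$, $\log n=o(k)$, and a flatness condition on the covariance, which holds for well-conditioned covariances and is void for D-optimality. We prove that the gain of the best design over a blind one is, to leading order, the ground-state energy of a mixed $p$-spin glass with an explicit mixture. For $\kappa>0$ the gain is therefore given by a Parisi formula, and we show that greedy removal from the full pool collects a fraction of it that tends to one as $\gamma\to0$. For $\kappa=0$ the gain has a closed form, and we find the exact threshold for stable (overlap-concentrated) algorithms. This threshold lies strictly below the optimum, and a one-pass forward selection attains it.
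\end{abstract}

\section{Introduction}
In optimal experimental design one is given candidate regressors $x_1,\dots,x_n\in\R^m$, the rows of a matrix $X$, and may measure only a set $S$ of $k$ of them. The least-squares estimate then has covariance proportional to $(X_S^\top X_S)^{-1}$. Mariet and Sra~\cite{MS} proposed to score this matrix by the $\ell$-th elementary symmetric polynomial (ESP) $E_\ell$ of its eigenvalues:
\begin{equation}\label{eq:esp}
\min_{S\subseteq[n],\,|S|=k}\ f_\ell(S),\qquad f_\ell(S)=\tfrac1\ell\log E_\ell\big((X_S^\top X_S)^{-1}\big).
\end{equation}
The orders $\ell=1$ and $\ell=m$ are A- and D-optimal design.

The theory of this problem has concentrated on the worst case. Volume sampling bounds the loss of greedy removal~\cite{AB,MS,WYS}. Later work gave much better approximation ratios through proportional volume sampling~\cite{NST}, local search~\cite{LZ} and interlacing polynomials~\cite{LWZ}. Algorithms, however, are commonly tested on Gaussian pools, with a budget that is a modest multiple of the dimension. On such pools Mariet and Sra found that greedy removal matches the far slower Fedorov exchange method, and that exchanges hardly alter its output. Their guarantee cannot account for this, since on these instances it promises no more on average than a subset chosen without looking at the data. The convex relaxation is too loose to serve as a benchmark (Section~\ref{sec:further}). This leaves two basic questions: how good is the best design, and how much of its advantage can an algorithm obtain?

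We answer them by identifying~\eqref{eq:esp} with a mean-field spin glass. The ground states of such models are described by the Parisi formula~\cite{Parisi,Guerra,Talagrand,Panchenko}, and we use the version in~\cite{Chen,CM}. Their algorithmic limits are described by the branching overlap gap property of Huang and Sellke~\cite{HS}. The nearest selection problem in this literature is that of finding a large-average submatrix of a Gaussian matrix. For it, Gamarnik and Li~\cite{GL} gave an incremental algorithm, which Bhamidi, Gamarnik and Gong~\cite{BGG} proved optimal among online algorithms. In those problems the objective is linear in the Gaussian data, whereas $f_\ell$ is a nonlinear spectral function. Spectral statistics of finitely many overlapping Wishart matrices are known to be asymptotically jointly Gaussian~\cite{BS,DP}, but the optimum in~\eqref{eq:esp} is an extreme over exponentially many of them.

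\medskip\noindent\textbf{Contributions.} All results are for Gaussian pools satisfying Assumption~\ref{as:main}.
\begin{itemize}
\item We show that the optimal gain in ESP-design is asymptotically the maximum of an explicit spin glass (Theorem~\ref{thm:equiv}). This yields a Parisi formula when $n$ is proportional to $k$, and a closed form when $n\gg k$ (Theorem~\ref{thm:value}). To our knowledge the Parisi formula is new even for A- and D-optimal design.
\item For $n$ proportional to $k$ and $m/k$ small, we prove that greedy removal from the full pool obtains almost all of the optimal gain, and that every better design nearly coincides with its output (Theorem~\ref{thm:greedy}).
\item For $n\gg k$, we determine the largest gain available to stable algorithms (Theorems~\ref{thm:forward} and~\ref{thm:barrier}). It is strictly suboptimal for every order $\ell$.
\end{itemize}

\section{Preliminaries}
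We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $M[J]$ for a principal submatrix. ``With high probability'' (w.h.p.) means with probability tending to one, and $o_P$ refers to convergence in probability. The following facts are known.

\begin{prop}\label{p:esp}
(i) $E_\ell(M)=\sum_{|J|=\ell}\det M[J]$. This function is affine along rank-one directions, and monotone on positive definite matrices.
(ii) $\log E_\ell$ is concave on positive definite matrices~\cite{ML}.
(iii) $\log E_\ell$ is geodesically convex~\cite[Lemma 3.3]{MS}: the map $s\mapsto\log E_\ell(V^{1/2}e^{sU}V^{1/2})$ is convex for $V\succ0$ and symmetric $U$.
\end{prop}

\begin{prop}\label{p:prob}
(i) A function $g$ of a standard Gaussian vector satisfies $\Var g\le\E\|\nabla g\|^2$ (Poincar\'e). If $g$ is $M$-Lipschitz, then $\P(|g-\E g|>t)\le2e^{-t^2/2M^2}$. The expected maximum of $N$ centered $M$-Lipschitz functions is at most $M\sqrt{2\log N}$.

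(ii) Let $Y$ be a $j\times m$ standard Gaussian matrix with $j\ge m+4$. Its singular values lie within $\sqrt m+t$ of $\sqrt j$ with probability at least $1-2e^{-t^2/2}$. The least one is below $t(j-m+1)/(e\sqrt j)$ with probability at most $t^{j-m+1}$~\cite[Prop.~10.4]{HMT}. For fixed $J$, the minor $\det\big((Y^\top Y)^{-1}[J]\big)$ is distributed as $\prod_{i\le|J|}1/\chi^2_{j-m+i}$, with independent factors.

(iii) A sum of independent Bernoulli$(p_i)$ variables is within $\sum p_i^2$ in total variation of the Poisson law with the same mean~\cite{LeCam}. If the mean is an integer, it is a mode~\cite{Darroch}.
\end{prop}

\section{ESP-design on Gaussian pools}
\subsection{Problem formulation}
Let the rows of $X$ be independent $N(0,\Sigma)$ vectors, and let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of $\Sigma^{-1}$. The covariance enters our results through the numbers
\[
p_i=\frac{\tau\lambda_i}{1+\tau\lambda_i},\qquad\text{where $\tau$ is chosen so that }\sum\nolimits_ip_i=\ell .
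\]
For $\ell=m$ we set $p_i=1$. We let $k\to\infty$, with $n,m,\ell,\Sigma$ depending on $k$.

\begin{assum}\label{as:main}
We have $m/k\to\gamma\in(0,1)$, $k/n\to\kappa\in[0,1)$ and $\log n=o(k)$. The \emph{flatness} condition $\max_ip_i\le C_0\ell/m$ holds with a constant $C_0$. Finally, $\ell/m\to\theta\in[0,1]$ and $m\ell^{-2}\sum_ip_i^2\to\nu\in[1,C_0]$.
\end{assum}

The last two limits always exist along a subsequence. Flatness holds for every $\Sigma$ if $\ell\ge m/C_0$. It holds for every $\ell$ if the largest $\lambda_i$ is within a constant factor of their median. This covers well-conditioned covariances and the power-law covariances tested in~\cite{MS}.

We measure a design against a deterministic baseline, and call the scaled difference its \emph{gain}:
\begin{equation}\label{eq:gain}
\bar f_\ell(j)=\frac1\ell\log\frac{E_\ell(\Sigma^{-1})}{\prod_{i=1}^\ell(j-m+i)},\qquad
H(S)=m\big(\bar f_\ell(|S|)-f_\ell(S)\big),\qquad H^*=\max_{|S|=k}H(S).
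\end{equation}
The optimum of~\eqref{eq:esp} is thus $\bar f_\ell(k)-H^*/m$. A fixed set of size at least $k$ has expected gain $O(1)$, by~\eqref{eq:mean} below. The guarantee~\cite[Theorem 4.3]{MS} for the output $S^+$ of greedy removal from $[n]$ reads $H(S^+)\ge H([n])$. We will see that $H^*$ has order $\sqrt{kL}$, where
\[L=\log(en/k).\]

\subsection{The equivalent spin glass}
For $q\in[0,1]$ define
\begin{equation}\label{eq:xi}
\xi(q)=\frac2{\theta^2}\log\frac{\big(1-\gamma q(1-\theta)\big)^2}{(1-\gamma q)\big(1-\gamma q(1-2\theta+\nu\theta^2)\big)},
\end{equation}
extended by continuity to $\xi(q)=2\sum_{d\ge1}(d-1+\nu)(\gamma q)^d$ at $\theta=0$. For $\theta>0$, the coefficient of $q^d$ is a positive multiple of $1-2(1-\theta)^d+(1-2\theta+\nu\theta^2)^d\ge(1-(1-\theta)^d)^2$. So all coefficients with $d\ge1$ are positive. Since $\nu\theta\le1$, the series converges for $q<1/\gamma$.

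Hence there is a centered Gaussian process $G$ on the $k$-subsets of $[n]$ with
\[\E\,G(S)G(T)=\xi\big(|S\cap T|/k\big).\]
This is a mixed $p$-spin Hamiltonian with $\{0,1\}$ spins. D-optimal design has $\xi(q)=-2\log(1-\gamma q)$. Isotropic A-optimal design has $\xi(q)=2\gamma q/(1-\gamma q)^2$.

\begin{theorem}\label{thm:equiv}
Under Assumption~\ref{as:main}, $H^*=\E\max_SG(S)+o_P(\sqrt{kL})$.
\end{theorem}

The proof uses both convexity properties in Proposition~\ref{p:esp}. Together they bound the Hessian of $\log E_\ell$ from both sides. After its extreme eigenvalues are clipped, the gain then has gradient $O(1)$ and Hessian $O(1/k)$ in the data. This is enough to compare $e^{kL}$ gains simultaneously with a Gaussian process, whose covariance we compute.

\subsection{The optimal value}
Let $\zeta$ be a polynomial with nonnegative coefficients and $\zeta(0)=0$. Take $x\in\R$, an integer $D\ge0$, and sequences $0\le q_0\le\dots\le q_D$ and $0=s_0<\dots<s_{D+1}=1$. Let $g_0,\dots,g_D$ be independent centered Gaussians with $\Var(g_0+\dots+g_j)=\zeta'(q_j)$. Put
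\[
Y_D=\log\big(1+e^{x+g_0+\dots+g_D-\zeta'(q_D)/2}\big),\qquad Y_{j-1}=s_j^{-1}\log\E_{g_j}e^{s_jY_j}.
\]
The Parisi value at density $u$ is the following infimum over all these parameters:
\[
\mathcal I_\zeta(u)=\inf\Big\{\E Y_0-ux+\tfrac12\sum\nolimits_{j=0}^D(s_{j+1}-s_j)\big(q_j\zeta'(q_j)-\zeta(q_j)\big)\Big\}.
\]
For an integer $\beta$, let $\xi_\beta$ be the degree-$\beta$ Taylor polynomial of $\xi$, and let $\zeta_\beta(u)=\beta^2\xi_\beta(u/\kappa)$.

\begin{theorem}\label{thm:value}
Suppose that Assumption~\ref{as:main} holds.
\begin{enumerate}
\item[(i)] If $\kappa>0$, then in probability
\[
\frac{H^*}{\sqrt k}\ \longrightarrow\ \lim_{\beta\to\infty}\frac{\mathcal I_{\zeta_\beta}(\kappa)+\frac12\zeta_\beta(\kappa)}{\beta\sqrt\kappa}\ \in(0,\infty).
\]
\item[(ii)] If $\kappa=0$, then $H^*=\big(\sqrt{\xi(1)}+o_P(1)\big)\sqrt{2k\log(n/k)}$.
\end{enumerate}
\end{theorem}
Both theorems are proved in Appendix~\ref{app:value}, using Appendices~\ref{app:smooth} and~\ref{app:cov}.

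\section{Algorithms and analysis}
\subsection{Greedy removal}
Greedy removal starts from $S=[n]$ and repeatedly deletes the row whose deletion increases $f_\ell$ least, until $k$ rows remain. Call its output $S^+$.

\begin{theorem}\label{thm:greedy}
For all $\kappa\in(0,1)$, $C_0$ and $\eps>0$ there is $\gamma_0>0$ such that the following holds w.h.p.\ under Assumption~\ref{as:main} with $\gamma\le\gamma_0$. First, $H(S^+)\ge(1-\eps)H^*$. Second, every $k$-set $S$ with $f_\ell(S)\le f_\ell(S^+)$ satisfies $|S\cap S^+|\ge(1-\eps)k$.
\end{theorem}

In particular, Fedorov exchange started at $S^+$ replaces at most $\eps k$ of its rows. This is an asymptotic form of the behavior reported in~\cite{MS}, although those experiments start greedy removal from the support of the relaxation. The mechanism is that the linear term of $\xi$ dominates for small $\gamma$, so that each row has an almost fixed score. The proof is in Appendix~\ref{app:greedy}.

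\subsection{Forward selection}
The next algorithm also exploits the higher terms of $\xi$. It combines the block structure of~\cite{GL} with the method of conditional expectations, and it assumes that $\Sigma$ is known. Let $F$ be the clipped and centered gain~\eqref{eq:F}, viewed as a function of $k$ whitened rows. Let $F_j$ be its conditional expectation given the first $j$ rows.

\medskip\noindent\textbf{Algorithm 1.} Put $N=\lfloor n/k\rfloor$ and $r=\lceil k^{3/4}L^{1/4}\rceil$.
\begin{enumerate}
\item For $j=1,\dots,k-r$, examine the rows with indices $(j-1)N+1,\dots,jN$. Select the one that maximizes $F_j$ when appended to the rows already selected. Break ties by norm.
\item Add the last $r$ rows of the pool.
\end{enumerate}

\begin{theorem}\label{thm:forward}
Let $\mu_N$ be the expected maximum of $N$ independent standard Gaussians. Under Assumption~\ref{as:main}, the output of Algorithm~1 has gain
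\[
\ALG\cdot\mu_N\sqrt k+o_P(\sqrt{kL}),\qquad\text{where }\ \ALG=\int_0^1\sqrt{\xi'(q)}\,dq .
\]
If $\kappa=0$, this is $(\ALG+o_P(1))\sqrt{2k\log(n/k)}$.
\end{theorem}

\subsection{A matching barrier}
For $\rho\in[0,1]^n$, let $X^\rho$ have rows $\rho_ix_i+\sqrt{1-\rho_i^2}\,\tilde x_i$, where $\tilde X$ is an independent pool. An algorithm $\mathcal A$ is a measurable map from a pool and an independent random seed to a $k$-set. Runs on different pools use the same seed.

\begin{defn}\label{def:stable}
An algorithm is \emph{stable} if for each $k$ there is a continuous, coordinatewise nondecreasing path $\rho(t)$, $t\in[0,1]$, from $\mathbf0$ to $\mathbf1$ such that
\[\sup\nolimits_t\Var\big(|\mathcal A(X)\cap\mathcal A(X^{\rho(t)})|/k\big)\to0 .\]
\end{defn}
For $\rho(t)=t\mathbf1$, this is a weak form of the overlap concentration of~\cite{HS}. Other paths accommodate sequential algorithms. There is no restriction on running time.

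\begin{theorem}\label{thm:barrier}
Suppose that Assumption~\ref{as:main} holds with $\kappa=0$. Algorithm~1 is stable. For every stable algorithm $\mathcal A$ and every $\eps>0$,
\[\P\Big(H(\mathcal A(X))\ge(\ALG+\eps)\sqrt{2k\log(n/k)}\Big)\to0 .\]
\end{theorem}
Theorems~\ref{thm:forward} and~\ref{thm:barrier} are proved in Appendices~\ref{app:forward} and~\ref{app:barrier}.

\subsection{Computational considerations}
The function $F$ is $O(1)$-Lipschitz. Hence $k^3$ random completions per step, shared among the candidates, estimate all required values of $F_j$ to within $1/k$ w.h.p. The total loss is at most $2$, and the proofs of both theorems apply to this implementation. It uses at most $nk^3$ evaluations of $F$, each of which reduces to $m\times m$ eigendecompositions. The centering constant of $F$ is not needed.

\section{Further implications}\label{sec:further}
Since $\xi'$ is not constant, Cauchy--Schwarz gives $\ALG<\sqrt{\xi(1)}$. On large pools, stable algorithms therefore miss a constant fraction of the gain at every order $\ell$. For D-optimal and isotropic A-optimal design, the attainable fraction $\ALG/\sqrt{\xi(1)}$ is, respectively,
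\[
\frac{2(1-\sqrt{1-\gamma})}{\sqrt{-\gamma\log(1-\gamma)}}\qquad\text{and}\qquad
\frac{1-\gamma}{\gamma}\Big(2\sqrt{\tfrac{1+\gamma}{1-\gamma}}-2-\arcsin\gamma\Big).
\]
Both tend to $0$ as $\gamma\to1$, at very different rates:
\begin{center}
\begin{tabular}{lcccc}
\toprule
$\gamma$&0.1&0.5&0.9&0.99\\\midrule
D-optimal&0.9999&0.995&0.950&0.843\\
A-optimal&0.998&0.941&0.622&0.250\\\bottomrule
\end{tabular}
\end{center}

Our results also locate the gap between discrete algorithms and the convex relaxation of~\cite{MS}. The uniform weights $k/n$ are feasible for the relaxation. By~\eqref{eq:typ}, their value is
\[
\bar f_\ell(k)-\frac1\ell\sum_{i=1}^\ell\log\frac{1-(m-i)/n}{1-(m-i)/k}+o_P(1),
\]
which is below $\bar f_\ell(k)$ by a constant. The discrete optimum is below $\bar f_\ell(k)$ by only $\Theta(\sqrt{L/m})$. Asymptotically, the distance from a good design to the relaxation is thus almost entirely integrality gap.

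\section{Conclusion and future work}
Under Assumption~\ref{as:main}, the single function $\xi$ determines the optimal gain of ESP-design and, on large pools, the gain attainable by stable algorithms. Several questions remain open. Theorem~\ref{thm:barrier} does not cover all polynomial-time algorithms, and we do not know whether greedy removal or Fedorov exchange is stable. We have not found the algorithmic threshold for $\kappa>0$, nor the exact gain of greedy removal at fixed $\gamma$. Saturated designs ($\gamma=1$) and non-Gaussian pools are also outside our analysis.

\appendix
\section{Smoothing the objective}\label{app:smooth}
Assumption~\ref{as:main} is in force throughout the appendices, and $k$ is large. Unless stated otherwise, $C,c>0$ are constants depending only on $\gamma,\kappa,C_0$. There are at most $e^{kL}$ subsets of size at most $k$, and $1\le L=o(k)$.

After a rotation, $\Lambda=\Sigma^{-1}$ is diagonal. The matrix $Z=X\Lambda^{1/2}$ is standard Gaussian, with rows $z_i$. For $|S|=j\ge k$ put $W_S=Z_S^\top Z_S/j$. Then
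\[
H(S)=\tfrac m\ell\big(b_j-\phi(W_S^{-1})\big),\qquad
\phi(V)=\log\frac{E_\ell(\Lambda^{1/2}V\Lambda^{1/2})}{E_\ell(\Lambda)},\qquad b_j=\sum_{i=1}^\ell\log\frac j{j-m+i}.
\]
Congruences preserve segments and geodesics, so $\phi$ is concave and geodesically convex.

Let $J\subseteq[m]$ contain each $i$ independently with probability $p_i$. Then $e^{\phi(V)}=\E\big[\det V[J]\,\big|\,|J|=\ell\big]$. Jensen's inequality and Proposition~\ref{p:prob}(ii), with $\E\log\chi^2_d\le\log d$ and $\E[1/\chi^2_d]=1/(d-2)$, give
\begin{equation}\label{eq:mean}
b_j\le\E\,\phi(W_S^{-1})\le\log\E\,e^{\phi(W_S^{-1})}\le b_j+C\ell/j .
\end{equation}
Thus $T=\phi(W_S^{-1})-b_j$ satisfies $\E(e^T-1-T)\le C\ell/j$. Since $e^T-1-T\ge c\min(T^2,|T|)$,
\begin{equation}\label{eq:typ}
\E|H(S)|\le Cm/\sqrt{\ell j}.
\end{equation}

\begin{lemma}\label{l:deriv}
If $a^{-1}I\preceq V\preceq aI$, then $0\preceq\nabla\phi(V)\preceq C\frac\ell mI$ and $|\nabla^2\phi(V)[U,U]|\le C\frac\ell m\|U\|_F^2$. Here $C$ depends only on $a$ and $C_0$.
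\end{lemma}
\begin{proof}
Let $\beta_i$ be the eigenvalues of $V^{1/2}\Lambda V^{1/2}$, ordered like the $\lambda_i$, so that $\beta_i/\lambda_i\in[a^{-1},a]$. Write $e_\ell$ for the ESP of a vector, and $\beta_{(i)}$ for $\beta$ without its $i$-th entry. The matrix $V^{1/2}\nabla\phi(V)V^{1/2}$ has eigenvalues $\pi_i=\beta_ie_{\ell-1}(\beta_{(i)})/e_\ell(\beta)\in[0,1]$. This proves the first claim for $\ell=m$.

For $\ell<m$, choose $t$ with $\sum_it\beta_i/(1+t\beta_i)=\ell$. Then $t\le a\tau$. The mode property in Proposition~\ref{p:prob}(iii) gives $e_{\ell-1}(t\beta)\le e_\ell(t\beta)$. Hence $\pi_i\le\min(1,t\beta_i)\le2a^2p_i$, and flatness gives the first claim.

Concavity and geodesic convexity give
\[-\tr\big(\nabla\phi(V)\,UV^{-1}U\big)\le\nabla^2\phi(V)[U,U]\le0,\]
which implies the second claim.
\end{proof}

Let $a_-=(1-\sqrt\gamma)^2/4$. Fix a smooth positive function $\iota$ on $[0,\infty)$ that equals $1/w$ on $[a_-,9]$ and is constant near $0$ and near $\infty$. For $Y\in\R^{k\times m}$ put
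\begin{equation}\label{eq:F}
W=Y^\top Y/k,\qquad V=V(Y)=\iota(W),\qquad F(Y)=\tfrac m\ell\big(\E\,\phi(V)-\phi(V(Y))\big),
\end{equation}
where the expectation is over a standard Gaussian matrix. For Gaussian $Y$ we have $V=W^{-1}$ outside an event of probability $e^{-ck}$. Also $|\phi(U)|\le\ell\|\log U\|$. So exchanging $V$ and $W^{-1}$ inside $\phi$ has an exponentially small cost in $L^2$.

Call a function $g$ on $\R^{k\times m}$ \emph{regular} if
\[\|\nabla g\|\le C/\sqrt k\qquad\text{and}\qquad\|\nabla g(Y)-\nabla g(Y')\|_F\le\tfrac Ck\|Y-Y'\|_F .\]
A regular function is $C$-Lipschitz in $\|\cdot\|_F$, and $C/\sqrt k$-Lipschitz in each row.

\begin{lemma}\label{l:reg}
Suppose that, on the matrices with spectrum in $[\min\iota,\max\iota]$, the gradient $\nabla\varphi$ is bounded by $C$ in operator norm and is $C$-Lipschitz in Frobenius norm. Then $\varphi(V(Y))$ is regular. In particular, $F$ is regular.
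\end{lemma}
\begin{proof}
The matrix $V(Y)$ is a diagonal block of $h(M)$, where $h(s)=\iota(s^2)$ and $M=k^{-1/2}\left(\begin{smallmatrix}0&Y\\Y^\top&0\end{smallmatrix}\right)$. Up to a constant, $h(s)=\int\hat h(t)e^{\mathrm its}dt$ with a Schwartz function $\hat h$. The derivative of $h$ at $M$ is the self-adjoint map
\[Dh(M)[U]=\int\mathrm it\,\hat h(t)\int_0^1e^{\mathrm istM}Ue^{\mathrm i(1-s)tM}ds\,dt .\]
This map is bounded in both norms, and $\|Dh(M)[U]-Dh(M')[U]\|_F\le C\|M-M'\|_F\|U\|$. The gradient of $\varphi(V(Y))$ is $2k^{-1/2}$ times the upper right block of $Dh(M)[0\oplus\nabla\varphi(V)]$. Both bounds follow. For $F$, use Lemma~\ref{l:deriv}.
\end{proof}

Let $T_0$ be the set of the last $r=\lceil k^{3/4}L^{1/4}\rceil$ indices. Note that $L=o(r)$ and $r=o(k)$.

\begin{lemma}\label{l:clip}
(i) W.h.p., $H(S)\le F(Z_S)+CL$ for all $k$-sets $S$.

(ii) Let $S'\subseteq[n]\setminus T_0$ have size $k-r$ and be chosen without using $Z_{T_0}$. Then $S=S'\cup T_0$ satisfies $H(S)=F(Z_S)+o_P(\sqrt{kL})$.
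\end{lemma}
\begin{proof}
Consider the distance from the vector of singular values of $Z_S/\sqrt k$ to the cube $[\frac34(1-\sqrt\gamma),2]^m$. It is $k^{-1/2}$-Lipschitz in $Z_S$, and it vanishes w.h.p.\ for a fixed $S$ of size $k$ or $k-r$. By concentration and a union bound, w.h.p.\ it is at most $C\sqrt L$ for all these sets. On this event, each $Z_S^\top Z_S/k$ has at most $CL$ eigenvalues outside $[a_-,9]$, and their sum is at most $CL$.

Let $|S|=k$. The matrices $W=W_S$ and $V=\iota(W)$ commute. The tangent inequalities at $V$ for geodesic convexity and for concavity are
\[
-\tr\big(V^{1/2}\nabla\phi(V)V^{1/2}\log(VW)\big)\le\phi(W^{-1})-\phi(V)\le\tr\big(\nabla\phi(V)(W^{-1}-V)\big).
\]
Only the outlying eigenvalues contribute. Lemma~\ref{l:deriv} and~\eqref{eq:mean} therefore give
\[-CL(1+\|W^{-1}\|)\le H(S)-F(Z_S)\le CL .\]
This proves (i).

For (ii), let $\mathcal U$ be spanned by the eigenvectors of $Z_{S'}^\top Z_{S'}/k$ with eigenvalue below $a_-$. It is independent of $Z_{T_0}$, and w.h.p.\ has dimension $o(r)$. So w.h.p.\ $\|Z_{T_0}u\|\ge\frac12\sqrt r\|u\|$ on $\mathcal U$, and $\|Z_{T_0}\|\le2\sqrt k$. Write $y=u+u'$ with $u\in\mathcal U$ and $u'\perp\mathcal U$. Then
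\[t^2:=y^\top Wy\ge a_-\|u'\|^2+\|Z_{T_0}y\|^2/k .\]
Hence $\|u'\|\le Ct$ and $\|u\|\le Ct\sqrt{k/r}$. Thus $\|W^{-1}\|\le Ck/r$, and $Lk/r=o(\sqrt{kL})$.
\end{proof}

\section{Computing the covariance}\label{app:cov}
Let $Y,Y'$ be standard Gaussian $k\times m$ matrices whose pairs of rows $(y_i,y_i')$ are independent and jointly Gaussian, with $\E\,y_iy_i'^\top=\rho_iI$ and $\rho_i\in[0,1]$. Put $q=\frac1k\sum_i\rho_i^2$.

\begin{prop}\label{p:cov}
Uniformly in $\rho$, $\E\,F(Y)F(Y')=\xi(q)+o(1)$.
\end{prop}

We first remove the conditioning on $|J|=\ell$, in the spirit of H\'ajek~\cite{Hajek}. With $P=\Diag(p)$, let
\[
\psi(U)=\log\E\det U[J]=\log\det\big(I+P^{1/2}(U-I)P^{1/2}\big),\qquad\alpha=\frac{k-m+\ell-2}k .
\]
Since $|\psi(U)|\le m\|\log U\|$, we may exchange $V$ and $W^{-1}$ inside $\psi$ as well.

\begin{lemma}\label{l:poisson}
The function $g(Y)=\frac m\ell(\phi-\psi)(\alpha V(Y))$ has variance $o(1)$.
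\end{lemma}
\begin{proof}
For $\ell=m$ we have $g=0$, so let $\ell<m$. We have $\nabla\psi(U)=P^{1/2}(I-P+P^{1/2}UP^{1/2})^{-1}P^{1/2}$. By flatness and Lemma~\ref{l:reg}, $g$ is regular. A gradient ascent step then shows that $\|\nabla g\|_F^2\le\frac Ck(\sup g-g)$. By Poincar\'e's inequality, it suffices to prove $\E g\ge-C$ and $\sup g\le o(k)$.

By Proposition~\ref{p:prob}(ii), for fixed $J$,
\[\E\det(\alpha W^{-1})[J]=\prod\nolimits_{i\le|J|}\frac{k-m+\ell-2}{k-m+i-2}.\]
This is largest when $|J|=\ell$. Hence $\E\psi(\alpha W^{-1})\le\log\E e^{\psi(\alpha W^{-1})}\le\log\E e^{\phi(\alpha W^{-1})}$. Now~\eqref{eq:mean} gives $\E g\ge-C$.

For $U=\alpha V(Y)$ or $U=I$, let $Q_U$ be the law with generating function $s\mapsto e^{\psi(sU)-\psi(U)}$. Comparing coefficients gives $e^{\phi(U)-\psi(U)}=Q_U(\ell)/Q_I(\ell)$. The law $Q_U$ is that of a sum of independent Bernoulli variables with parameters $\tau\beta_i/(1+\tau\beta_i)\le Cp_i$, where $\beta$ is the spectrum of $\Lambda^{1/2}U\Lambda^{1/2}$.

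The law $Q_I$ has mean and mode $\ell$ and variance at most $\ell$. Chebyshev's inequality gives $Q_I(\ell)\ge c/\sqrt\ell$. Thus $g\le\frac m\ell\log(C\sqrt\ell)$, which is $o(k)$ if $\ell\to\infty$. If $\ell$ is bounded, Poisson approximation gives
\[Q_U(\ell)\le\max\nolimits_{x}e^{-x}x^\ell/\ell!+O(1/m)\le Q_I(\ell)+O(1/m),\]
so $g\le O(1)$. Passing to subsequences covers all cases.
\end{proof}

For diagonal $A\succeq0$, let $\alpha_A\in[1-m/k,1]$ be the solution of
\begin{equation}\label{eq:fix}
x+\tfrac1k\tr\big(x(xI+A)^{-1}\big)=1,
\end{equation}
and put $\Theta_A=\alpha_A(\alpha_AI+A)^{-1}$. The left side of~\eqref{eq:fix} has derivative at least $1$. The next lemma uses the standard leave-one-out method; compare~\cite{BS}.

\begin{lemma}\label{l:logdet}
Uniformly in $\rho$ and in diagonal $A,B\succeq0$,
\[\Cov\big(\log\det(W+A),\log\det(W'+B)\big)=-2\log\big(1-\tfrac qk\tr\Theta_A\Theta_B\big)+o(1).\]
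\end{lemma}
\begin{proof}
By continuity we may assume $A,B\succ0$. Let $R=(W+A)^{-1}$, $R'=(W'+B)^{-1}$ and $\ntr=\frac1k\tr$. Let $R_i,R_i'$ be the same matrices with row $i$ deleted. Their norms have bounded moments of each fixed order, uniformly in $A,B$, by Proposition~\ref{p:prob}(ii).

Each of the following replacements costs $O(k^{-1/2})$ in $L^2$:
\begin{itemize}
\item replacing $\frac1ky_i^\top My_i$ by $\ntr M$, or $\frac1ky_i^\top My_i'$ by $\rho_i\ntr M$, when $M$ is independent of $(y_i,y_i')$ and its norm has bounded moments;
\item exchanging $R_i$ with $R$, or $R_i'$ with $R'$, inside $\ntr$ (the difference has rank one);
\item replacing $\ntr(RT)$ by its mean, for bounded deterministic $T$ (Efron--Stein and the previous item).
\end{itemize}
All factors below have bounded moments, so these replacements change expectations by $O(k^{-1/2})$. We write $\simeq$ for equality up to such errors.

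Let $\beta_i=(1+y_i^\top R_iy_i/k)^{-1}$, so that $\beta_i\simeq\hat\alpha:=(1+\E\ntr R)^{-1}\ge c$. From $I=R(A+W)$ and $Ry_i=\beta_iR_iy_i$, any matrix $T$ satisfies
\begin{equation}\label{eq:res}
\ntr T=\ntr(RAT)+k^{-2}\sum\nolimits_i\beta_i\,y_i^\top TR_iy_i .
\end{equation}
Take $T=(\hat\alpha I+A)^{-1}T'$ with $T'$ bounded and deterministic. This gives $\E\ntr(RT')\simeq\ntr((\hat\alpha I+A)^{-1}T')$. With $T'=I$, we see that $\hat\alpha$ solves~\eqref{eq:fix} up to $O(k^{-1/2})$. Hence $\hat\alpha\simeq\alpha_A$. Writing $\bar R=\Theta_A/\alpha_A$, we get $\ntr(RT')\simeq\ntr(\bar RT')$. The same holds for $R'$, with $\bar R'=\Theta_B/\alpha_B$.

Now take $T=\bar RR'$ in~\eqref{eq:res}, and substitute $R'=R_i'-\frac1k\beta_i'R_i'y_i'y_i'^\top R_i'$ in the sum. With $t_0=\ntr(\bar R\bar R')$ and $t=\E\ntr(RR')$, we obtain
\[
t_0\simeq\E\ntr(RA\bar RR')+\alpha_A\E\ntr(R\bar RR')-q\alpha_A\alpha_Bt_0t=t(1-q\omega),
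\]
where $\omega=\ntr(\Theta_A\Theta_B)\le m/k$. Thus $\alpha_A\alpha_Bt\simeq\omega/(1-q\omega)$, and
\[\tfrac1k\E\langle Ry_i,R'y_i'\rangle\simeq\rho_i\,\omega/(1-q\omega).\]
The gradient of $\log\det(W+A)$ in $y_i$ is $\frac2kRy_i$. Gaussian interpolation along the correlations $u\rho$, $u\in[0,1]$, therefore expresses the covariance as
\[
\int_0^1\frac4{k^2}\sum_i\rho_i\,\E_{u\rho}\langle Ry_i,R'y_i'\rangle\,du\simeq\int_0^1\frac{4uq\omega}{1-u^2q\omega}\,du=-2\log(1-q\omega).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:cov}]
Put $\bar P=\frac m\ell P$, so that $\|\bar P\|\le C_0$, $\tr\bar P=m$ and $\frac1m\tr\bar P^2\to\nu$. Define
\[
\alpha_t=1-\frac{m(1-t)+2}k,\qquad\Psi_t=\frac1t\log\det\big(I+t\bar P^{1/2}(\alpha_tV-I)\bar P^{1/2}\big).
\]
By Lemma~\ref{l:poisson} and homogeneity of $E_\ell$, $\Var(F+\Psi_{\ell/m})\to0$.

Suppose that $t=t_k\to t_*>0$ and $t\bar P\prec I$. Let $A=\alpha_tt\bar P(I-t\bar P)^{-1}$. Up to a constant and an error that vanishes in $L^2$,
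\[t\Psi_t=\log\det(W+A)-\log\det W .\]
The number $\alpha_t$ solves~\eqref{eq:fix} up to $2/k$, so $\Theta_A=I-t\bar P+O(1/k)$. Also $\Theta_0=I$. The traces $\ntr\Theta_0^2$, $\ntr\Theta_0\Theta_A$ and $\ntr\Theta_A^2$ therefore tend to $\gamma$, $\gamma(1-t_*)$ and $\gamma(1-2t_*+\nu t_*^2)$. By Lemma~\ref{l:logdet}, the covariance of $\Psi_t$ is asymptotically~\eqref{eq:xi} with $t_*$ in place of $\theta$. For $\ell=m$ and $t=1$, only the term $-\log\det W$ occurs, and the same conclusion holds. Taking $t=\ell/m$ settles the case $\theta>0$.

Let $\theta=0$. For $t\le1/(2C_0)$, the gradient of $\Psi_t$ in $V$ is $C$-Lipschitz in $t$, in operator norm. The proof of Lemma~\ref{l:reg} and Poincar\'e's inequality give $\Var(\Psi_t-\Psi_{\ell/m})\le C|t-\ell/m|^2$. Apply the previous paragraph to a fixed $t$, and then let $t\to0$.
\end{proof}

\section{Obtaining the optimal value}\label{app:value}
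The next lemma is a quantitative form of the comparison inequality of Nourdin, Peccati and Viens~\cite{NPV}, with the error term handled as in~\cite{Chatterjee}.

\begin{lemma}\label{l:comp}
Let $\Phi_1,\dots,\Phi_N$ be centered functions of a standard Gaussian vector, whose gradients are bounded by $M_1$ and are $M_2$-Lipschitz. Let $(G_a)$ be a centered Gaussian vector and let $\eps\ge0$. If $\E(\Phi_a-\Phi_b)^2\le\E(G_a-G_b)^2+\eps$ for all $a,b$, then
\[\E\max\Phi_a\le\E\max G_a+C\big((\eps+M_1M_2\sqrt{\log N})\log N\big)^{1/2}.\]
The same statement holds with $\Phi$ and $G$ interchanged in both inequalities.
\end{lemma}
\begin{proof}
Let $z,z'$ be independent standard Gaussian vectors, and put
\[\Gamma_{ab}(z)=\int_0^1\big\langle\E_{z'}\nabla\Phi_a(uz+\sqrt{1-u^2}z'),\nabla\Phi_b(z)\big\rangle du .\]
The Gaussian covariance identity gives $\E[\Phi_ah(\Phi)]=\sum_b\E[\Gamma_{ab}\partial_bh(\Phi)]$ for smooth Lipschitz $h$. In particular, $\E\Gamma_{ab}=\E\Phi_a\Phi_b$. Each $\Gamma_{ab}$ is $2M_1M_2$-Lipschitz, so $\E\max_{a,b}|\Gamma_{ab}-\E\Gamma_{ab}|\le CM_1M_2\sqrt{\log N}$.

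Let $h_t(y)=t^{-1}\log\sum_ae^{ty_a}$, $w_a=\partial_ah_t$ and $\Delta_{ab}=\Gamma_{ab}-\E G_aG_b$. Taking $G$ independent of $z$,
\[
\frac d{du}\E\,h_t(\sqrt u\,\Phi+\sqrt{1-u}\,G)=\frac t4\,\E\sum_{a,b}w_aw_b(\Delta_{aa}+\Delta_{bb}-\Delta_{ab}-\Delta_{ba}).
\]
Since $w$ is a probability vector, this is at most $Ct(\eps+M_1M_2\sqrt{\log N})$. Under the reversed hypothesis, its negative obeys the same bound. Finally $0\le h_t-\max\le t^{-1}\log N$. Optimize over $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
The function $F$ is symmetric in its rows. Proposition~\ref{p:cov} with $\rho_i\in\{0,1\}$ thus gives $\E F(Z_S)F(Z_T)=\xi(|S\cap T|/k)+o(1)$ uniformly. Apply Lemma~\ref{l:comp} in both directions, with $M_1=C$, $M_2=C/k$ and $\log N\le kL$. Since $L=o(k)$,
\[\E\max\nolimits_SF(Z_S)=\E\max\nolimits_SG(S)+o(\sqrt{kL}).\]
The maximum on the left is $C$-Lipschitz, so its variance is bounded. Lemma~\ref{l:clip}(i) now gives the upper bound on $H^*$.

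For the lower bound, consider the differences $F(Z_S)-F(Z_T)$ with $|S\setminus T|\le r$. There are at most $e^{2kL}$ of them, and their variances are uniformly $o(1)$. By Lemma~\ref{l:comp} with $G=0$, their maximum is $o_P(\sqrt{kL})$. Maximize $F(Z_S)$ over the $k$-subsets of $[n]\setminus T_0$, and replace the last $r$ elements of the maximizer by $T_0$. The restriction and the replacement each lose $o_P(\sqrt{kL})$. Lemma~\ref{l:clip}(ii) applies to the resulting set.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
Convexity gives $\xi(q)\le q\xi(1)$. Let $g_1,\dots,g_n$ be independent standard Gaussians. The Sudakov--Fernique inequality and Proposition~\ref{p:prob}(i) yield
\[\sqrt{\xi(1)/k}\ \E\max_{|S|=k}\sum\nolimits_{i\in S}g_i\le\E\max G\le\sqrt{2\xi(1)kL}.\]
If $\kappa=0$, choose the largest $g_i$ in each of $k$ blocks of size $\lfloor n/k\rfloor$. This shows that the two sides are asymptotically equal, which proves (ii). If $\kappa>0$, both sides have order $\sqrt k$.

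For (i) we use~\cite[Theorem 1.1]{Chen}, with scalar spins and counting measure on $\{0,1\}$. It states the following. If $\mathcal H$ is a centered Gaussian process on all subsets of $[n]$ with covariance $n\zeta(|S\cap T|/n)$, and $U$ is Lipschitz, then
\begin{equation}\label{eq:chen}
\frac1n\E\log\sum_S\exp\Big(\mathcal H(S)-\frac n2\zeta\big(\tfrac{|S|}n\big)+nU\big(\tfrac{|S|}n\big)\Big)\ \longrightarrow\ \sup_u\{\mathcal I_\zeta(u)+U(u)\}.
\end{equation}
We have written the functional for step paths, which give the same infimum by its standard continuity.

Take $\zeta=\zeta_\beta$ and $U(u)=-M|u-\kappa|$. The function $\mathcal I_\zeta$ is upper semicontinuous and bounded above. So the right side of~\eqref{eq:chen} tends to $\mathcal I_\zeta(\kappa)$ as $M\to\infty$.

On the left side, replacing the sum by its largest term costs at most $\log2$. Given $\delta>0$, sets with $||S|/n-\kappa|>\delta$ can be discarded once $M$ is large, because $\max|\mathcal H|$ has mean $O_\beta(n)$ and variance $O_\beta(n)$. Each remaining set is within Hamming distance $2\delta n$ of a $k$-set. The largest increment of $\mathcal H$ over such pairs has mean $O_\beta(n\sqrt\delta)$, by Proposition~\ref{p:prob}(i). Let $n\to\infty$, then $M\to\infty$, then $\delta\to0$. Every limit point of $\frac1n\E\max_{|S|=k}\mathcal H(S)$ is then within $\log2$ of $\mathcal I_\zeta(\kappa)+\zeta(\kappa)/2$.

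On $k$-sets, the covariances of $\mathcal H/(\beta\sqrt n)$ and $G$ differ by at most $\xi(1)-\xi_\beta(1)+o(1)$. By Lemma~\ref{l:comp} with $M_2=0$, every limit point of $k^{-1/2}\E\max G$ is within $C/\beta+C\sqrt{\xi(1)-\xi_\beta(1)}$ of the ratio in (i). Letting $\beta\to\infty$ shows that both limits exist and agree. Theorem~\ref{thm:equiv} completes the proof.
\end{proof}

\section{Greedy removal details}\label{app:greedy}
We prove Theorem~\ref{thm:greedy}. Assume $\gamma\le1/4$ and put $\delta=\sqrt{m/n}$. In this appendix constants depend only on $\kappa$ and $C_0$; this is also true of the constant in~\eqref{eq:typ} for such $\gamma$. All sets $S$ have size at least $k$.

\paragraph{A good event.} Let $\mathcal E$ be the set of matrices $Z$ such that $\|z_i\|^2\le2m$ for all $i$, $C^{-1}I\preceq W_S\preceq CI$ for all $S$, and
\begin{equation}\label{eq:KR}
\Big\|\sum\nolimits_ia_i(z_iz_i^\top-I)\Big\|_F\le Cm\sqrt n\qquad\text{for all }a\in[-1,1]^n .
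\end{equation}
The first two conditions hold w.h.p.\ by Proposition~\ref{p:prob} and a union bound over $2^n$ sets. For the third, it suffices to consider sign vectors $a$. The left side has second moment $n(m^2+m)$ and is $C\sqrt n$-Lipschitz on $\{\|Z\|\le2\sqrt n\}$. Here and below, we apply concentration to an extension with the same Lipschitz constant. A union bound gives $C(m\sqrt n+n)\le C'm\sqrt n$. So $\P(\mathcal E)\to1$.

On $\mathcal E$ we have $\|W_S-I\|_F\le Cm/\sqrt n$, and the map $Z\mapsto W_S$ is $C/\sqrt n$-Lipschitz.

\paragraph{Scores.} Let $B(W)=\frac m\ell W^{-1}\nabla\phi(W^{-1})W^{-1}$ be the gradient of the gain in $W$. Homogeneity gives $\tr(B(W)W)=m$. By Lemma~\ref{l:deriv}, on $C^{-1}I\preceq W\preceq CI$ the map $B$ is bounded in operator norm and $C$-Lipschitz in Frobenius norm. Define
\[v_i=\frac{z_i^\top B(I)z_i-m}{\sqrt m},\qquad\bar v_S=\frac1{|S|}\sum_{i\in S}v_i .\]
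The $v_i$ are i.i.d.\ and centered, with variance in $[2,C]$ and bounded fourth moments. They are asymptotically normal by Lyapunov's theorem. W.h.p.\ $\sum v_i^2\le Cn$, so $|\bar v_S|\le C$ for all $S$.

As a function of $W_S$, the difference $H(S)-\sqrt m\,\bar v_S$ has gradient $\Delta_S=B(W_S)-B(I)$. The bound $\|\Delta_S\|_F\le Cm/\sqrt n$ holds on the segment between any two values of $W_S$ arising from $\mathcal E$. So the difference is $Cm/n$-Lipschitz in $Z\in\mathcal E$. Its mean absolute value is at most $C\delta\sqrt m$ by~\eqref{eq:typ}. Concentration and a union bound give, w.h.p.,
\begin{equation}\label{eq:lin}
|H(S)/\sqrt m-\bar v_S|\le C\delta\qquad\text{for all }S .
\end{equation}

\paragraph{Removal costs.} Fix $S$, and let $a\in[-2,2]^S$ be a sign vector minus its mean. Consider
\[\sum\nolimits_{i\in S}a_i\,z_i^\top\Delta_Sz_i=\Big\langle\Delta_S,\sum\nolimits_{i\in S}a_iz_iz_i^\top\Big\rangle .\]
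On $\mathcal E$, the two factors have Frobenius norms at most $Cm/\sqrt n$ and $Cm\sqrt n$, by~\eqref{eq:KR}. Their Lipschitz constants are at most $C/\sqrt n$ and $C\sqrt n$. So the expression is $Cm$-Lipschitz. Its conditional mean on $\mathcal E$ is zero by exchangeability. W.h.p.\ it is therefore at most $Cm\sqrt n$ for all of the at most $4^n$ pairs $(S,a)$.

Put $\omega_i=(z_i^\top B(W_S)z_i-m)/\sqrt m$, which sums to zero over $S$. Let $j=|S|$ and $h_i=z_i^\top W_S^{-1}z_i/j$. Maximizing over the signs gives the first of the bounds
\begin{equation}\label{eq:field}
\sum\nolimits_{i\in S}|\omega_i-(v_i-\bar v_S)|\le C\delta n,\qquad\sum\nolimits_{i\in S}|jh_i-m|\le Cn\sqrt m .
\end{equation}
The second follows from the same argument with $W^{-1}$ in place of $B(W)$, together with the w.h.p.\ bound $\sum_i|\|z_i\|^2-m|\le Cn\sqrt m$.

Define $t_i$ by $1+t_i/\sqrt m=(1+\omega_i/\sqrt m)(j-m)/(j-jh_i)$. By the Sherman--Morrison formula and Proposition~\ref{p:esp}(i), deleting row $i$ multiplies $E_\ell$ by $1+\frac\ell{j-m}(1+t_i/\sqrt m)$. Hence
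\begin{equation}\label{eq:step}
H(S\setminus\{i\})-H(S)=-\frac m\ell\log\Big(1+\frac{\ell\,t_i}{(j-m+\ell)\sqrt m}\Big)\ge-\frac{\sqrt m\,t_i}{j-m+\ell}.
\end{equation}

\paragraph{The trajectory.} Order the scores as $v_{(1)}\ge\dots\ge v_{(n)}$, and let $T$ index the $k$ largest. Put $d=\lceil\sqrt\delta\,n\rceil$, which is below $k$ for small $\gamma$. By~\eqref{eq:field}, Markov's inequality and the bound $|\omega_i|\le C\sqrt m$, all but $d$ indices $i\in S$ satisfy $t_i\le v_i-\bar v_S+C\sqrt\delta$. One of these indices has $v_i\le v_{(j-d)}$, and the greedy choice is at least as good as that index.

Let $\sqrt m\,y_j$ be the gain of the greedy set of size $j$. Then~\eqref{eq:lin} and~\eqref{eq:step} give
\[(j-m+\ell)\,y_{j-1}\ge(j+1-m+\ell)\,y_j-v_{(j-d)}-C\sqrt\delta .\]
Sum over $k<j\le n$; the terms in $y$ telescope. By Cauchy--Schwarz, $\sum_{j>k}(v_{(j-d)}-v_{(j)})\le C\sqrt{dn}$. Using also $|y_j|\le C$, $m=\delta^2n$ and~\eqref{eq:lin} for $S=[n]$, we obtain
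\[y_k\ge\bar v_T-C\delta^{1/4}.\]
On the other hand, $H^*\le\sqrt m(\bar v_T+C\delta)$ by~\eqref{eq:lin}. Asymptotic normality of the scores gives $\bar v_T\ge c$ w.h.p. This proves the first claim for small $\gamma$.

If $|S|=k$ and $H(S)\ge H(S^+)$, then $\bar v_T-\bar v_S\le C\delta^{1/4}$. W.h.p., every interval of length $t$ contains at most $(t+o(1))n$ scores. Therefore
\[k(\bar v_T-\bar v_S)\ge\sum\nolimits_{i\in T\setminus S}(v_i-v_{(k)})\ge|T\setminus S|^2/(4n)-o(n).\]
Hence $|T\setminus S|\le C\delta^{1/8}k$. This applies to both $S$ and $S^+$, which proves the second claim.\qed

\section{Forward selection details}\label{app:forward}
\begin{proof}[Proof of Theorem~\ref{thm:forward}]
For $j<k-r$ and $Y\in\R^{j\times m}$, put
\[\varphi_Y(z)=\sqrt k\big(F_{j+1}(Y,z)-F_j(Y)\big),\qquad\sigma_j(Y)^2=\E_z\varphi_Y(z)^2 .\]
The function $\varphi_Y$ is centered. By regularity, its gradient is bounded by $C$ and is $C/\sqrt k$-Lipschitz. Apply Lemma~\ref{l:comp} to its values on the $N$ fresh rows of a block. Uniformly in $Y$, their maximum has mean $\sigma_j(Y)\mu_N+o(\sqrt L)$. Its variance is at most $C$.

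Let $S_j$ be the set selected after $j$ steps. The martingale part of $F_j(Z_{S_j})$ thus has bounded variance. Appending $T_0$ adds a centered term of bounded variance. By Lemma~\ref{l:clip}(ii), the output has gain
\begin{equation}\label{eq:sum}
\frac{\mu_N}{\sqrt k}\sum\nolimits_{j<k-r}\sigma_j(Z_{S_j})+o_P(\sqrt{kL}).
\end{equation}

We next show that selection hardly affects $\sigma_j$. As a function of the remaining $k-j$ rows, $F(Y,\cdot)-F(Y',\cdot)$ has gradient at most $\frac Ck\|Y-Y'\|_F$. Its centered conditional expectations given single rows are orthogonal, and each has variance $\frac1k\E(\varphi_Y-\varphi_{Y'})^2$. By Poincar\'e's inequality, $\sigma_j$ is therefore $C/\sqrt{k(k-j)}$-Lipschitz. Writing $\E\sigma_j$ for its mean at a Gaussian matrix,
\[\E\max\nolimits_{|S|=j}|\sigma_j(Z_S)-\E\sigma_j|\le C\sqrt{L/r}=o(1).\]

Finally, $\E\sigma_j^2=k(\Var F_{j+1}-\Var F_j)$. Proposition~\ref{p:cov} with $j$ shared rows gives $\Var F_j=\xi(j/k)+o(1)$. Hoeffding's decomposition of the symmetric function $F$ writes $\Var F_j=\sum_d\binom jdc_d$ with $c_d\ge0$, which is convex in $j$. Hence the slopes converge: $\E\sigma_{\lfloor qk\rfloor}^2\to\xi'(q)$ for $0<q<1$. Since $\Var\sigma_j\to0$ and $\sigma_j\le C$, dominated convergence gives $\frac1k\sum_j\E\sigma_j\to\ALG$. Insert this into~\eqref{eq:sum}.
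\end{proof}

\paragraph{Stability of Algorithm 1.} Raise $\rho_1,\dots,\rho_n$ from $0$ to $1$ one after another. At any time, the two pools agree on an initial run of blocks, where the two selections coincide. At most one block is partly correlated. In each later block, given the seed and all earlier blocks, the two selections are independent and uniform by exchangeability. The size of the overlap is therefore a constant, plus a binomial variable, plus a term in $\{0,1\}$. Its variance is $O(k)$, so Definition~\ref{def:stable} is satisfied.

\section{Bounding stable algorithms}\label{app:barrier}
We prove the second part of Theorem~\ref{thm:barrier}. The tree of correlated inputs and the use of Jensen's inequality follow~\cite{HS}. We bound the energy of the tree by comparison with a linear process. Here $L\sim\log(n/k)\to\infty$. Fix integers $D,K$ and a number $\eta\in(0,1)$. The constants $C$ do not depend on them, but the $o(\cdot)$ and $O(\cdot)$ terms may.

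\paragraph{The tree.} Let $\chi(t)=\frac1k\E|\mathcal A(X)\cap\mathcal A(X^{\rho(t)})|$. Expanding the indicators $\mathbf1\{i\in\mathcal A(X)\}$ in Hermite polynomials shows that $\chi$ is continuous and nondecreasing. Also $\chi(1)=1$. Choose $0=t_0\le\dots\le t_D=1$ so that $q_d=\chi(t_d)$ has increments at most $1/D$.

Consider the $K$-ary tree with leaves $u\in[K]^D$. Let $u|d$ be the ancestor of $u$ at depth $d$, and let $u\wedge v$ be the depth of the last common ancestor. Using independent standard Gaussian vectors $\tilde z_i^{\,w}$ at the nodes $w$, define whitened pools $Z^u$ by
\[z_i^u=\sum\nolimits_{d=1}^D\sqrt{\rho_i(t_d)-\rho_i(t_{d-1})}\;\tilde z_i^{\,u|d}.\]
The rows $z_i^u$ and $z_i^v$ have correlation $\rho_i^{uv}=\rho_i(t_{u\wedge v})$.

Let $\Omega$ be the set of tuples $\mathbf S=(S_u)$ of $k$-sets with $\big||S_u\cap S_v|/k-q_{u\wedge v}\big|\le\eta$ for all $u,v$. Put $\Phi(\mathbf S)=K^{-D}\sum_uF(Z^u_{S_u})$. We will show that w.h.p.
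\begin{equation}\label{eq:tree}
\max\nolimits_\Omega\Phi\le\Big(\ALG+C\big(D^{-1}+K^{-1/4}+\sqrt\eta+\eta K^{D/2}\big)\Big)\sqrt{2kL}.
\end{equation}

This implies the theorem. Choose $D$, $K$ and then $\eta$ so that the error term is below $\eps/2$. Suppose that $\mathcal A$ reaches the stated gain with probability at least $p>0$ along a subsequence. Apply Jensen's inequality at each level of the tree and to the seed. All $K^D$ runs then reach that gain with probability at least $p^{K^D}$. By stability, their outputs lie in $\Omega$ w.h.p. This contradicts~\eqref{eq:tree} and Lemma~\ref{l:clip}(i).

\paragraph{Linearization.} Let $Q_{uv}(\mathbf S,\mathbf T)=\frac1k\sum_{i\in S_u\cap T_v}(\rho_i^{uv})^2$. By Proposition~\ref{p:cov},
\[\E\,\Phi(\mathbf S)\Phi(\mathbf T)=K^{-2D}\sum\nolimits_{u,v}\xi\big(Q_{uv}(\mathbf S,\mathbf T)\big)+o(1).\]
Split $\Omega$ into a bounded number of cells, on each of which $Q(\mathbf S,\mathbf S)$ varies by at most $\eta$ entrywise. The maximum of $\Phi$ over a cell has bounded variance, so it suffices to bound its mean.

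Fix a cell, and let $Q^*=Q(\mathbf S^*,\mathbf S^*)$ for one of its members. By the Schur product theorem, $Q^*$ is positive semidefinite, and so is the matrix with entries $(\rho_i^{uv})^2\xi'(Q^*_{uv})$. Let $(g_i^u)_u$ be centered Gaussian vectors with these covariances, independent over $i$. Put
\[\mathcal G(\mathbf S)=K^{-D}k^{-1/2}\sum\nolimits_u\sum\nolimits_{i\in S_u}g_i^u .\]
Let $r_{uv}(x)=\xi(x)-\xi(Q^*_{uv})-\xi'(Q^*_{uv})(x-Q^*_{uv})$, so that $0\le r_{uv}(x)\le C(x-Q^*_{uv})^2$. For $\mathbf S,\mathbf T$ in the cell, the mean squared increment of $\Phi$ exceeds that of $\mathcal G$ by
\[
K^{-2D}\sum_{u,v}\Big[r_{uv}\big(Q_{uv}(\mathbf S,\mathbf S)\big)+r_{uv}\big(Q_{uv}(\mathbf T,\mathbf T)\big)-2r_{uv}\big(Q_{uv}(\mathbf S,\mathbf T)\big)\Big]+o(1)\le C\eta^2+o(1).
\]
Lemma~\ref{l:comp}, with $\log N\le K^DkL$, gives on the cell
\begin{equation}\label{eq:t1}
\E\max\Phi\le\E\max\mathcal G+\big(C\eta K^{D/2}+o(1)\big)\sqrt{kL}.
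\end{equation}

\paragraph{The linear process.} For a set $U$ of leaves, let $s_i(U)$ be the standard deviation of $\sum_{u\in U}g_i^u$. The Gaussian tail bound gives
\[\E\sum\nolimits_i\sum\nolimits_U\Big(\sum\nolimits_{u\in U}g_i^u-s_i(U)\sqrt{2L}\Big)_+=O(ne^{-L})=O(k).\]
Writing $U_i=\{u:i\in S_u\}$, we obtain
\begin{equation}\label{eq:t2}
\E\max\mathcal G\le\sqrt{2kL}\,\max_{\mathbf S}\frac1{kK^D}\sum\nolimits_is_i(U_i)+O(\sqrt k).
\end{equation}

It remains to bound this deterministic sum. Put $a_0=0$ and $a_d=\sqrt{\xi'(q_d)}$ for $d\ge1$. For a node $w$, let $\pi_i(w)$ be the fraction of the leaves below $w$ that lie in $U_i$. For $u\in U_i$, let $d(i,u)$ be the least $d$ with $\pi_i(u|d)\ge K^{-1/2}$. Partition $U_i$ according to the node $u|d(i,u)$.

Consider a part $U$ whose node has depth $d$. It consists of all leaves of $U_i$ below that node, so $|U|\ge K^{D-d-1/2}$. Hence at most a fraction $K^{-1/2}$ of the pairs in $U$ have $u\wedge v>d$. For the other pairs, the covariance of $g_i^u$ and $g_i^v$ is at most $a_d^2+C\eta$. Indeed, $Q^*_{uv}\le q_d+\eta$, and $\rho_i^{uv}=0$ when $d=0$. Thus $s_i(U)\le|U|(a_d+C\sqrt\eta+CK^{-1/4})$. Since $s_i$ is subadditive over disjoint sets,
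\begin{equation}\label{eq:t3}
\frac1{kK^D}\sum\nolimits_is_i(U_i)\le\mathbf E\,a_{d(i,u)}+C\sqrt\eta+CK^{-1/4}.
\end{equation}
Here $\mathbf E$, and $\mathbf P$ below, refer to a uniform leaf $u$ and a uniform index $i\in S_u$.

The mean $\mathbf E\,\pi_i(u|d)$ is the average of $|S_u\cap S_v|/k$ over pairs with $u\wedge v\ge d$, so it is at least $q_d-\eta$. Also $\pi_i(u|d)\le K^{-1/2}+\mathbf1\{d(i,u)\le d\}$. Hence $\mathbf P(d(i,u)\le d)\ge q_d-\eta-K^{-1/2}$. Since $a_d$ is nondecreasing, summation by parts gives
\[
\mathbf E\,a_{d(i,u)}\le\sum_{d=1}^D(q_d-q_{d-1})a_d+C(\eta+K^{-1/2})\le\ALG+C(D^{-1}+\eta+K^{-1/2}).
\]
Combining this with~\eqref{eq:t1}--\eqref{eq:t3} proves~\eqref{eq:tree}.\qed

\end{document}
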